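\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\newcommand{\pb}{\mathbf{g}}
\newcommand{\fvs}{\mathsf{fvs}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\OSAN}{\textsf{OSAN}}
\newcommand{\WL}{\textsf{WL}}

\title{The Exact Cycle-Counting Power of\\ Ordered Subgraph Aggregation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered subgraph aggregation networks ($k$-\OSAN s) run message passing on every copy of a graph in which a $k$-tuple of vertices is marked. Each additional mark is known to increase their expressive power. We measure this gain on the standard test, counting cycles, and determine for every $k$ exactly which cycles can be counted. Networks that pool over vertices first count $\ell$-cycles if and only if $\ell<\frac{11}{3}(k+1)$, with one exceptional pair $(k,\ell)$. Networks that pool over subgraphs first do so if and only if $\ell<\min\{4(k+1),\frac{11}{3}(k+4)\}$, with three exceptional pairs. We also determine the cost of selecting subgraphs. If only connected subgraphs are marked, the first threshold drops to exactly $k+3+\sqrt{12k}$. With at most $c$ components, both thresholds are $k+\sqrt{12ck}+O(c)$. The proofs rest on sharp bounds for feedback vertex sets of graphs traced by closed walks.
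\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) are no more expressive than color refinement~\cite{Mor19,Xu19}, and they cannot count cycles of any length~\cite{Che20}. Since rings are basic features of molecules, the length of the longest countable cycle has become a common measure for stronger architectures~\cite{Hua23,Pap22,Zha24}.

Qian et al.~\cite{Qia22} introduced $k$-\OSAN s as a common framework for GNNs that mark or delete vertices. They proved that these networks form a strict hierarchy in $k$, and that level $k$ is strictly weaker than the $(k+1)$-dimensional Weisfeiler--Leman algorithm, $(k+1)$-\WL. The framework has two further design choices: the order in which vertices and subgraphs are pooled, and a rule that selects the subgraphs to be marked. The separations use purpose-built graphs, so they do not say how much a mark, or either choice, is worth on a natural task.

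\xhdr{Present work} First, we find the exact limit of the hierarchy for counting cycles; see Table~\ref{tab}.
\begin{itemize}
\item For every $k$ and both pooling orders, we determine which cycles can be counted. Asymptotically, a mark extends the countable length by $11/3$. For $k\geq32$, the stronger pooling order is worth exactly three marks.
\item The main tool is a bound on feedback vertex sets in terms of degrees, with a complete list of the subgraphs that can make it fail.
\end{itemize}
Second, we determine how much is lost by selecting only some of the subgraphs.
\begin{itemize}
\item For connected subgraphs, pooling over vertices first, the longest countable cycle has length exactly $k+2+\lceil\sqrt{12k}\,\rceil$.
\item For subgraphs with at most $c$ components and either pooling order, we determine this length up to $O(c)$, uniformly for $1\le c\le k$.
\end{itemize}

\begin{table}[t]
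\centering
\caption{Length of the longest countable cycle. All shorter cycles can be counted, and no longer one.}
\label{tab}
\medskip
\begin{tabular}{lrrrrrrrrr}
\toprule
$k$ & 1&2&3&4&5&6&7&8&100\\
\midrule
$k$-\OSAN & 7&9&15&18&23&27&31&35&381\\
Vertex-subgraph $k$-\OSAN & 7&9&14&18&21&25&29&32&370\\
\quad with connected subgraphs only & 7&9&11&13&15&17&19&20&137\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\xhdr{Counting substructures} The $2$-\WL{} counts exactly the cycles of length at most seven~\cite{Arv20,Fur17}. Huang et al.~\cite{Hua23} showed that marking an edge suffices to count cycles of length at most six at the vertex level. For general $k$, the explicit guarantees we know of cover connected patterns on $k+O(1)$ vertices~\cite{Yan24,Zho23}; see~\cite{Pap22} for unordered marks.

The closest work is that of Zhang et al.~\cite{Zha24}. They proved that vertex-subgraph $k$-\OSAN s count a connected pattern if and only if each of its quotients has a feedback vertex set of size at most $k$, and they obtained the threshold seven for $k=1$. Analogous criteria hold for $k$-\WL~\cite{Lan24,Neu24}. Such a criterion leaves an extremal problem over all quotients. Our main contribution is to solve that problem for cycles. To our knowledge, not even the linear growth rate of the threshold had been determined.

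\xhdr{Pooling and selection} The two pooling orders were separated for $k=1$ in~\cite{Zha23}, and logics with variables that cannot be requantified are studied in~\cite{Ras24}. Bounding the number of components of a tuple was proposed for higher-order GNNs in~\cite{Mor22,Zhao22}.

\xhdr{Induced forests} Alon, Kahn, and Seymour~\cite{Alo87} showed that a graph without isolated vertices has a feedback vertex set of size at most $\sum_v(\deg v-1)/(\deg v+1)$. Together with~\cite{Zha24}, this yields cycles up to length $3k+2$. Sharper bounds are known for graphs of small degree and for triangle-free graphs~\cite{Alo01,Kro75,Shi17}. Our proof uses exchanges in an extremal induced forest, an established technique; see, e.g.,~\cite{Kog19}.

\section{Preliminaries}

Graphs are finite, simple, and unlabeled. A \emph{feedback vertex set} of $H$ is a vertex set that meets every cycle, and $\fvs(H)$ is the smallest size of one. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, and $\sub(F,G)$ for the number of subgraphs of $G$, not necessarily induced, that are isomorphic to $F$. Throughout, $1\le c\le k$, and $C_\ell$ is the cycle of length $\ell\ge3$.

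\xhdr{Ordered subgraph aggregation} Let $\pb=(g_1,\dots,g_k)\in V(G)^k$ and $v\in V(G)$. The color $\chi_0(v,\pb)$ is the \emph{atomic type} of $(v,\pb)$, which records the equalities and adjacencies among its entries. We refine it by
\[
\chi_{i+1}(v,\pb)=\bigl(\chi_i(v,\pb),\ \oms\chi_i(u,\pb)\mid u\in N_G(v)\cms,\ \oms\chi_i(u,\pb)\mid u\in V(G)\cms\bigr).
\]
This includes both aggregations allowed in~\cite{Qia22}. Let $G_{k,c}$ be the set of tuples whose entries induce a graph with at most $c$ components. The two pooling orders produce
\begin{align}
&\oms\,\oms\chi_i(v,\pb)\mid\pb\in G_{k,c}\cms\mid v\in V(G)\cms,\label{sv}\\
&\oms\,\oms\chi_i(v,\pb)\mid v\in V(G)\cms\mid\pb\in G_{k,c}\cms.\label{vs}
\end{align}
We say that \emph{$(k,c)$-\OSAN s} distinguish two graphs if~\eqref{sv} differs on them for some $i$. For \emph{vertex-subgraph $(k,c)$-\OSAN s} we use~\eqref{vs}. If $c=k$, all tuples are used and we omit $c$.

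The networks of~\cite{Qia22} replace these operations by learned functions. They are bounded by the colorings and match them when the functions are injective, so we work with the colorings. Their selection rule is a function of the atomic type. Hence any rule that selects only tuples in $G_{k,c}$ is bounded by~\eqref{sv} or~\eqref{vs}. An architecture \emph{counts} $F$ if it distinguishes all graphs $G,G'$ with $\sub(F,G)\ne\sub(F,G')$.

\xhdr{Quotients and tours} A \emph{quotient} of $F$ arises by partitioning $V(F)$ into independent sets, identifying each set to one vertex, and merging parallel edges. We use two standard facts~\cite{Cur17,Lov12}.
\begin{itemize}
\item[(F1)] We have $\sub(F,\cdot)=\sum_H a_H\hom(H,\cdot)$, where $H$ ranges over the isomorphism types of quotients of $F$, and every $a_H$ is nonzero.
\item[(F2)] For pairwise non-isomorphic $H$, the functions $\hom(H,\cdot)$ are linearly independent. Each is multiplicative under the categorical product $\times$.
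\end{itemize}
A \emph{tour} is a connected multigraph without self-loops in which all degrees are even. Its \emph{length} is its number of edges. By Euler's theorem, the quotients of $C_\ell$ are exactly the simple graphs underlying tours of length $\ell$.

\section{Counting cycles with $k$-\OSAN s}

We first turn counting into a combinatorial condition. A \emph{$(k,c)$-cover} is a feedback vertex set of size at most $k$ that induces at most $c$ components. A connected graph without one is an \emph{obstruction}. A \emph{branch} of a connected graph $H$ at a vertex $r$ is the subgraph induced by $r$ and one component of $H-r$. We call $H$ a \emph{strong obstruction} if at every vertex some branch is an obstruction. We apply these terms to tours through their underlying graphs.

\begin{proposition}\label{crit}
Let $F$ be connected. Vertex-subgraph $(k,c)$-\OSAN s count $F$ if and only if no quotient of $F$ is an obstruction. The $(k,c)$-\OSAN s count $F$ if and only if no quotient of $F$ is a strong obstruction.
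\end{proposition}

For $c=k$, the first statement is due to Zhang et al.~\cite{Zha24}. The remaining cases need only known techniques, and Appendix~\ref{app:crit} proves all of them. Our main result resolves this condition for cycles.

\begin{theorem}\label{main}
Let $k\ge1$ and $\ell\ge3$.
\begin{enumerate}
\item[(a)] Vertex-subgraph $k$-\OSAN s count $C_\ell$ if and only if
\[\ell<\tfrac{11}{3}(k+1)\quad\text{and}\quad(k,\ell)\neq(2,10).\]
\item[(b)] The $k$-\OSAN s count $C_\ell$ if and only if
\[\ell<\min\bigl\{4(k+1),\tfrac{11}{3}(k+4)\bigr\}\quad\text{and}\quad(k,\ell)\notin\{(2,10),(2,11),(4,19)\}.\]
\end{enumerate}
\end{theorem}

The constant $11/3$ comes from copies of $K_5$ hanging from a ring. Each copy uses ten edges and one ring edge, and it needs three marks. To show that nothing is more efficient, we identify every structure that can force a mark with fewer than four edges.

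\xhdr{A bound for feedback vertex sets} A \emph{weighted graph} is a graph $H$ with positive integer weights $t(v)$ such that $\deg(v)\le2t(v)$. We write $t(X)$ for the total weight of the vertices of a set or subgraph $X$. In a quotient of $C_\ell$, we let $t(v)$ be the number of vertices identified to $v$, so $t(H)=\ell$.

Let $K_5^\bullet$ be $K_5$ with one edge subdivided. Let $J$ consist of two disjoint copies of $K_4$, one edge between them, and a vertex adjacent to the six vertices not on that edge. This is the Haj\'os sum of two copies of $K_5$. A subgraph $L$ of a weighted graph is \emph{light} if it is isomorphic to $K_3$, $K_5$, $K_5^\bullet$, or $J$, and $t(L)<4\,\fvs(L)$.

\begin{theorem}\label{forest}
Every weighted graph $H$ without a light subgraph satisfies $\fvs(H)\le t(H)/4$.
\end{theorem}

We prove Theorem~\ref{forest} in Appendix~\ref{app:forest} and derive Theorem~\ref{main} in Appendix~\ref{app:main}. The same argument settles paths.

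\begin{corollary}\label{paths}
Vertex-subgraph $k$-\OSAN s count the path on $\ell$ vertices if and only if $\ell<\frac{11}{3}(k+1)$.
\end{corollary}

\xhdr{Comparison with $(k+1)$-\WL} In the folklore numbering used in~\cite{Qia22}, $(k+1)$-\WL{} determines $\hom(H,\cdot)$ for all $H$ of treewidth at most $k+1$~\cite{Dvo10}. A graph with $\ell$ edges has treewidth at most $\ell/5.769+O(\log\ell)$~\cite{Kne09}. By (F1), $(k+1)$-\WL{} counts all cycles up to length $5.769k-O(\log k)$. Theorem~\ref{main} therefore shows that $k$-\OSAN s fall short of their Weisfeiler--Leman upper bound by a constant factor, already on cycles.

\section{Counting cycles with selected subgraphs}

For fixed $k$, an $n$-vertex graph of bounded degree has $O(n^c)$ tuples in $G_{k,c}$, which makes small $c$ attractive. Marking only connected subgraphs, however, reduces the asymptotic value of a mark from $11/3$ to $1$.

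\begin{theorem}\label{conn}
Vertex-subgraph $(k,1)$-\OSAN s count $C_\ell$ if and only if $\ell<k+3+\sqrt{12k}$.
\end{theorem}

The extremal tours are now long rings with about $\sqrt{k/3}$ triangles attached. A connected set that meets all the triangles must contain almost the whole ring. The next result shows how the power returns as $c$ grows.

\begin{theorem}\label{inter}
For either pooling order and all $1\le c\le k$, the $(k,c)$-\OSAN s count exactly the cycles up to some length $\Lambda$, where
\[
k+\sqrt{12ck}-24c\ \le\ \Lambda\ \le\ k+\sqrt{12ck}+9c .
\]
\end{theorem}

Thus, counting cycles of length $(1+\varepsilon)k$ for a fixed $\varepsilon>0$ requires $\Omega(k)$ components. The higher-order identity-aware GNNs proposed in~\cite{Qia22} are $k$-\OSAN s that select only walks, so they count no cycle longer than $k+\sqrt{12k}+9$. Both theorems are proved in Appendix~\ref{app:conn}.

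\section{Conclusion}

We determined which cycles $k$-\OSAN s count, for all $k$ and both pooling orders, and how much of this power survives when the marked subgraphs have few components. The negative results pass to every architecture that the respective networks capture, including those based on unordered marks or vertex deletion. We do not know whether those weaker architectures attain the same thresholds. For the restricted networks not covered by Theorem~\ref{conn}, the exact $O(c)$ term in Theorem~\ref{inter} also remains open.

\begin{thebibliography}{99}\small
\bibitem{Alo87} N.~Alon, J.~Kahn, and P.~D. Seymour. Large induced degenerate subgraphs. \emph{Graphs and Combinatorics}, 3, 1987.
\bibitem{Alo01} N.~Alon, D.~Mubayi, and R.~Thomas. Large induced forests in sparse graphs. \emph{J. Graph Theory}, 38, 2001.
\bibitem{Arv20} V.~Arvind, F.~Fuhlbr\"uck, J.~K\"obler, and O.~Verbitsky. On Weisfeiler--Leman invariance: Subgraph counts and related graph properties. \emph{J. Comput. Syst. Sci.}, 113, 2020.
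\bibitem{Cai92} J.~Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem{Che20} Z.~Chen, L.~Chen, S.~Villar, and J.~Bruna. Can graph neural networks count substructures? In \emph{NeurIPS}, 2020.
\bibitem{Cur17} R.~Curticapean, H.~Dell, and D.~Marx. Homomorphisms are a good basis for counting small subgraphs. In \emph{STOC}, 2017.
\bibitem{Dvo10} Z.~Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 64, 2010.
\bibitem{Fur01} M.~F\"urer. Weisfeiler--Lehman refinement requires at least a linear number of iterations. In \emph{ICALP}, 2001.
\bibitem{Fur17} M.~F\"urer. On the combinatorial power of the Weisfeiler--Lehman algorithm. In \emph{CIAC}, 2017.
\bibitem{Hua23} Y.~Huang, X.~Peng, J.~Ma, and M.~Zhang. Boosting the cycle counting power of graph neural networks with I$^2$-GNNs. In \emph{ICLR}, 2023.
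\bibitem{Kne09} J.~Kneis, D.~M\"olle, S.~Richter, and P.~Rossmanith. A bound on the pathwidth of sparse graphs with applications to exact algorithms. \emph{SIAM J. Discrete Math.}, 23, 2009.
\bibitem{Kog19} S.~Kogan. New results on large induced forests in graphs. arXiv preprint, 2019.
\bibitem{Kro75} H.~V. Kronk and J.~Mitchem. Critical point-arboritic graphs. \emph{J. London Math. Soc.}, 9, 1975.
\bibitem{Lan24} M.~Lanzinger and P.~Barcel\'o. On the power of the Weisfeiler--Leman test for graph motif parameters. In \emph{ICLR}, 2024.
\bibitem{Lov12} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. AMS, 2012.
\bibitem{Mor19} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.
\bibitem{Mor22} C.~Morris, G.~Rattan, S.~Kiefer, and S.~Ravanbakhsh. SpeqNets: Sparsity-aware permutation-equivariant graph networks. In \emph{ICML}, 2022.
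\bibitem{Neu24} D.~Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. In \emph{STACS}, 2024.
\bibitem{Pap22} P.~A. Papp and R.~Wattenhofer. A theoretical comparison of graph neural network extensions. In \emph{ICML}, 2022.
\bibitem{Qia22} C.~Qian, G.~Rattan, F.~Geerts, C.~Morris, and M.~Niepert. Ordered subgraph aggregation networks. In \emph{NeurIPS}, 2022. arXiv:2206.11168.
\bibitem{Ras24} S.~Ra{\ss}mann, G.~Schindling, and P.~Schweitzer. Finite variable counting logics with restricted requantification. arXiv:2411.06944, 2024.
\bibitem{Rob22} D.~E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv preprint, 2022.
\bibitem{Sep23} T.~Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. In \emph{MFCS}, 2023.
\bibitem{Shi17} L.~Shi and H.~Xu. Large induced forests in graphs. \emph{J. Graph Theory}, 85, 2017.
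\bibitem{Xu19} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\bibitem{Yan24} Z.~Yan, J.~Zhou, L.~Gao, Z.~Tang, and M.~Zhang. An efficient subgraph GNN with provable substructure counting power. In \emph{KDD}, 2024.
\bibitem{Zha23} B.~Zhang, G.~Feng, Y.~Du, D.~He, and L.~Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler--Lehman tests. In \emph{ICML}, 2023.
\bibitem{Zha24} B.~Zhang, J.~Gai, Y.~Du, Q.~Ye, D.~He, and L.~Wang. Beyond Weisfeiler--Lehman: A quantitative framework for GNN expressiveness. In \emph{ICLR}, 2024.
\bibitem{Zhao22} L.~Zhao, L.~H\"artel, N.~Shah, and L.~Akoglu. A practical, progressively-expressive GNN. In \emph{NeurIPS}, 2022.
\bibitem{Zho23} C.~Zhou, X.~Wang, and M.~Zhang. From relational pooling to subgraph GNNs: A universal framework for more expressive graph neural networks. In \emph{ICML}, 2023.
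\end{thebibliography}

\appendix

\section{The counting criterion: Omitted proofs}\label{app:crit}

A path between two vertices of a branch $B$ stays in $B$. So if a set induces at most $c$ components in $H$, its intersection with $B$ induces at most $c$ components too. In particular, every strong obstruction is an obstruction. Conversely, an obstruction without a cut vertex is strong.

\subsection{Sufficiency in Proposition~\ref{crit}}

Let $B$ be a connected graph with a $(k,c)$-cover $S$, which we may assume nonempty. List $S$ as $s_1,\dots,s_k$, with repetitions if needed, and fix $r\in V(B)$. Let $N(v,\pb)$ count the homomorphisms $B\to G$ with $r\mapsto v$ and $s_j\mapsto g_j$ for all $j$. This number is zero unless $\pb\in G_{k,c}$.

We claim that $\chi_i(v,\pb)$ determines $N(v,\pb)$ for $i>|V(B)|$. The atomic type decides whether $s_j\mapsto g_j$ is a homomorphism on $B[S]$. If $r\in S$, it also decides whether $r\mapsto v$. An edge between $S$ and the forest $B-S$ requires the image of a forest vertex to be adjacent to some $g_j$, which is visible in its initial color. By induction on height, the number of valid maps of a rooted tree of $B-S$ with a given image of the root is determined by the color of that image. The global multiset then gives the total count for each tree that does not contain $r$. Multiplying over the trees proves the claim.

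If $H$ is not an obstruction, take $B=H$. Then $\hom(H,G)=\sum_{\pb}\sum_vN(v,\pb)$ is determined by~\eqref{vs}. If $H$ is not a strong obstruction, choose $r$ so that every branch $B$ at $r$ has a cover, with corresponding counts $N_B$. Then $\hom(H,G)=\sum_v\prod_B\sum_{\pb}N_B(v,\pb)$ is determined by~\eqref{sv}. Sufficiency follows from (F1).\qed

\subsection{Necessity in Proposition~\ref{crit}}

We use the Cai--F\"urer--Immerman construction~\cite{Cai92} in the form of~\cite{Fur01,Rob22}, and the product argument of~\cite{Cur17,Sep23}.

\xhdr{Construction} Let $H$ be a quotient of $F$ that is an obstruction, and let $E(u)$ be the set of edges at $u$. For $U\subseteq V(H)$, the vertices of $X_U$ are the pairs $(u,\sigma)$ with $\sigma\subseteq E(u)$, where $|\sigma|$ is odd exactly if $u\in U$. Vertices $(u,\sigma)$ and $(u',\sigma')$ are adjacent if $uu'\in E(H)$ and $\sigma,\sigma'$ agree on this edge. We write $X_u$ for $X_{\{u\}}$. For a path $D$ from $z$ to $u$, toggling the edges of $D$ in all sets $\sigma$ at their endpoints gives an isomorphism $\varphi_D\colon X_z\to X_u$.

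The homomorphisms $H\to X_U$ that project to a fixed homomorphism $H\to H$ are the solutions of a linear system over $\mathbb F_2$. The set $U$ affects only its right-hand side, which is zero for $U=\emptyset$. Over the identity there is no solution for $U=\{u\}$, since no edge set has exactly one vertex of odd degree. Hence $\hom(H,X_\emptyset)>\hom(H,X_u)$.

For a graph $K$, put $Y_U=X_U\times K$. By (F1) and (F2),
\[
\sub(F,Y_\emptyset)-\sub(F,Y_u)=\sum_{H'}a_{H'}\bigl(\hom(H',X_\emptyset)-\hom(H',X_u)\bigr)\hom(H',K),
\]
and we can fix $K$ so that this is nonzero. The projection $\rho\colon Y_U\to H$ is a homomorphism. The maps $\varphi_D$ extend to the products and preserve $\rho$.

\begin{claim}\label{cfi}
Let $\pb$ be a tuple in $Y_\emptyset$, let $Z$ be a cycle of $H$ avoiding $\rho(\pb)$, and let $D$ be a path from some $z\in Z$ to $u$. In every iteration, $(Y_\emptyset,\pb)$ and $(Y_u,\varphi_D(\pb))$ have the same multiset of colors. Every vertex $v$ with $\rho(v)\notin V(D)$ has the same color in both.
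\end{claim}
\begin{proof}
Since $\varphi_D$ fixes such $v$, it suffices to compare $(Y_\emptyset,\pb)$ with $(Y_z,\pb)$. Let the \emph{class} of a vertex $(x,\sigma,\kappa)$ be $(x,\sigma\setminus E(Z),\kappa)$. Both graphs have the same classes, of size two over $Z$ and of size one elsewhere. Consider two classes whose $H$-coordinates are joined by an edge $e$ and whose $K$-coordinates are adjacent. If $e\in E(Z)$, the classes are joined by a perfect matching. Otherwise they are joined completely or not at all, in the same way in both graphs. There are no other edges. The entries of $\pb$ form singleton classes, so the initial color depends only on the class. By induction, so do all later colors.
\end{proof}

Group the tuples by their projection. Only projections that induce at most $c$ components can contain selected tuples. As $H$ is an obstruction, each such projection avoids a cycle. Fix $u$, and fix $Z$ and $D$ for each projection. Then $\pb\mapsto\varphi_D(\pb)$ is a bijection between the tuples of $Y_\emptyset$ and $Y_u$ with that projection. By Claim~\ref{cfi}, it preserves the multiset of colors, and hence selection. So~\eqref{vs} agrees on the two graphs.

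Now let $H$ be a strong obstruction. For $r\in V(H)$, take a branch $B$ at $r$ that is an obstruction, and take $u\in B-r$. For each projection as above, we can choose $Z$ in $B$, then $z\ne r$, and then $D$ in the connected graph $B-r$. By Claim~\ref{cfi}, each vertex over $r$ has the same inner multiset in~\eqref{sv} in $Y_\emptyset$ and in $Y_u$. The graphs $Y_u$ are isomorphic to each other by maps preserving $\rho$, so the dependence of $u$ on $r$ is harmless. Thus~\eqref{sv} agrees as well.\qed

\subsection{Lengthening a tour}

\begin{lemma}\label{longer}
If some tour of length $\ell$ is an obstruction, so is some tour of length $\ell+1$. The same holds for strong obstructions.
\end{lemma}
\begin{proof}
Subdivide an edge $uv$ of the tour by a new vertex $y$. Replacing $y$ by $u$ turns a cover of the new graph into a cover of the old one. The same argument applies to each branch at an old vertex. A tour has no bridge, so the only branch at $y$ is the whole new graph.
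\end{proof}

\section{Feedback vertex sets of weighted graphs: Proof of Theorem~\ref{forest}}\label{app:forest}

\xhdr{Light subgraphs} The graphs $K_3,K_5,K_5^\bullet,J$ have no cut vertex and only even degrees. They have $3,10,11,19$ edges, and their feedback vertex numbers are $1,3,3,5$. For $J$, an induced forest on five vertices would consist of the vertex of degree six and two vertices of each $K_4$. Such a set contains a triangle or a $5$-cycle. On the other hand, any two vertices of each $K_4$ together induce a forest. In each of the four graphs, every vertex lies in a minimum feedback vertex set.

Every subgraph $L$ of a weighted graph satisfies $t(L)\ge|E(L)|$. We call $L$ \emph{saturated} if equality holds. In that case $\deg_L(v)=2t(v)$ for all $v\in L$, so no other edge meets $L$. A light subgraph is therefore either saturated or a $K_5$ of weight $11$. We call the latter a \emph{bead}. A bead has one vertex of weight three, its \emph{hub}, and four vertices of weight two that have no neighbors outside it.

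\medskip
Let $H$ be a counterexample to the theorem with the fewest vertices. It is connected. Call a nonempty set $X$ \emph{removable} if $\fvs(H)\le\fvs(H-X)+t(X)/4$. By minimality, no set is removable. In particular, all weights are at most three.

\subsection{Excluding cliques of weight eight}

\begin{claim}\label{k4}
$H$ has no $K_4$ whose vertices all have weight two.
\end{claim}
\begin{proof}
Suppose $Q=\{p_1,\dots,p_4\}$ is one. Each $p_i$ has at most one neighbor $x_i$ outside $Q$. Let $S'$ be a feedback vertex set of $H-Q$. If $x_i$ does not exist or lies in $S'$, then adding two vertices of $Q-p_i$ to $S'$ gives a feedback vertex set of $H$. Since $Q$ is not removable, all $x_i$ exist, and
\begin{equation}\label{avoid}
\text{no minimum feedback vertex set of $H-Q$ contains an $x_i$.}
\end{equation}
Call a pair $x_i,x_j$ \emph{open} if the two vertices are distinct and nonadjacent.

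\emph{Case 1: there is an open pair.} For any open pair, $H_{ij}=H-Q+x_ix_j$ is a weighted graph. Deleting the other two vertices of $Q$ from $H$ gives a subdivision of $H_{ij}$, so $\fvs(H)\le\fvs(H_{ij})+2$. By minimality, $H_{ij}$ has a light subgraph, and this subgraph uses the new edge.

It cannot be saturated. Indeed, suppose that $x_1,x_2$ is open and that $L\subseteq H_{12}$ is light and saturated. Then $x_3\notin L$ by the degree bound, and no edge of $H-Q$ leaves $L$. So $x_2,x_3$ is open and its new edge is a bridge of $H_{23}$, which lies in no light subgraph. By symmetry, every open pair creates a bead.

Let $x_1,x_2$ be open, with bead $L$ and hub $h$, where we may assume $x_2\ne h$. Suppose $x_3\ne h$. Then $x_3\notin L$ by the degree bound, so $x_2,x_3$ is open. The resulting bead of $H_{23}$ consists of $x_2$ and its four neighbors there. Hence $x_3$ is adjacent to all three vertices of $L-\{x_1,x_2\}$, although at least two of them have no neighbors outside $L$. This shows $x_3=h$, and likewise $x_4=h$.

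Now $h$ has six neighbors in $Q\cup L$, so $Q\cup L$ contains all vertices of $H$, and $H-Q$ is $K_5$ without the edge $x_1x_2$. If $h\ne x_1$, then $h$ and another common neighbor of $x_1,x_2$ form a minimum feedback vertex set of $H-Q$, contrary to~\eqref{avoid}. If $h=x_1$, then $H$ is $J$ with weight $19$, which is light.

\emph{Case 2: there is no open pair.} The $x_i$ form a clique, which has at most two vertices by~\eqref{avoid}. A single vertex would form a light $K_5$ with $Q$. So there are two adjacent vertices $x,y$. By the first paragraph of the proof,
\[
\fvs(H)\le\fvs(H-Q-x)+3,
\]
and the same holds with $y$ in place of $x$.

Suppose that both have weight at most two, and let $y$ have at least two neighbors in $Q$. Then $t(y)=2$, and $y$ has degree at most one in $H-Q-x$. If $t(x)=2$, then $Q\cup\{x,y\}$ is removable. If $t(x)=1$, it forms a light $K_5^\bullet$.

We may thus assume $t(x)=3$. In $H-Q-x$, the vertex $y$ has lost at least two neighbors. If $t(y)=1$, it is isolated there, and $Q\cup\{x,y\}$ is removable. Otherwise, lower its weight by one. This makes $H-Q-x$ a weighted graph of weight $t(H)-12$. By minimality it has a light subgraph $L$, which must contain $y$. In $H$, edges outside $L$ can meet $L$ only in $y$ and, if $L$ is a bead, in its hub. Some minimum feedback vertex set of $L$ contains these vertices. Under the original weights $L$ is not light, so $t(L)\ge4\,\fvs(L)$. Hence $V(L)$ is removable, a contradiction.
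\end{proof}

\subsection{Exchanges in an extremal forest}

Among the minimum feedback vertex sets $S$ of $H$, first maximize $t(S)$, and then minimize the number of edges of $H-S$. Call the resulting sets \emph{optimal}. Fix one, let $A=H-S$, and let $d_A(v)$ be the number of neighbors of $v$ in $A$. Every vertex of a minimum feedback vertex set has two neighbors in one tree of the remaining forest.

\begin{claim}\label{swap}
Let $S$ be any optimal set, and let $v\in S$ satisfy $t(v)\le2$ and $d_A(v)=2$. Then the unique cycle $Z$ of $A+v$ is a component of $A+v$, and its vertices have weight at most $t(v)$.
\end{claim}
\begin{proof}
For $u\in Z$, the set $S-v+u$ is a minimum feedback vertex set, so $t(u)\le t(v)$. If the weights are equal, the choice of $S$ for fewest edges forces $u$ to have degree two in $A+v$. Otherwise $t(u)=1$, and $u$ has degree two in $H$.
\end{proof}

If some $v\in S$ had weight one, then $Z$ would be all of $H$. A cycle that is not light has weight at least four and is no counterexample. So all weights in $S$ are two or three.

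Call $v\in S$ \emph{deficient} if $t(v)=2$ and $d_A(v)\in\{2,3\}$. Its \emph{deficit} is $2-d_A(v)/2$, which is $1$ or $1/2$. Its \emph{home} is the unique tree of $A$ that contains at least two of its neighbors. It has at most one neighbor in the other trees.

\begin{claim}\label{charge}
If $T$ is a tree of $A$ with $n$ vertices, the vertices with home $T$ have total deficit at most $n-1$.
\end{claim}
\begin{proof}
Let $R$ be the set of these vertices. We may assume $R\neq\emptyset$, so $n\ge2$.

\emph{Case 1: $d_A=3$ on all of $R$.} Suppose $|R|\ge2n-1$. For every independent set $I\subseteq R$, the graph $(A-T)+I$ is a forest, so $|I|\le n$. As $H[R]$ has maximum degree at most one, there is such an $I$ of size $n$. Exchanging it with $T$ and using the maximality of $t(S)$ gives $t(T)\le2n$. Counting the edges from $T$ to $R$, we obtain
\[
4n-2\le2|R|\le2t(T)-2(n-1)\le2n+2 .
\]
Thus $n=2$ and $|R|=3$. Both vertices of $T$ are adjacent to all of $R$ and have weight two. Since $R$ is not independent, this contradicts Claim~\ref{k4}. Hence $|R|\le2n-2$, as required.

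\emph{Case 2: some $v\in R$ has $d_A(v)=2$.} By Claim~\ref{swap}, $Z=T+v$ is an induced cycle whose weights are at most two. Let $z\in R-v$, and let $u\in T$ be a neighbor of $z$. The set $S-v+u$ is a minimum feedback vertex set, so $z$ has two neighbors in one of the remaining trees. That tree must be $Z-u$. Thus every $z\in R-v$ has at least three neighbors on $Z$. If $n=2$, then Claim~\ref{k4} gives $R=\{v\}$, and we are done.

Let $n\ge3$, and suppose that $d_A(z)=2$ for some $z\in R-v$. By Claim~\ref{swap}, $z$ is adjacent to the two ends $x,y$ of the path $T$, and its third neighbor on $Z$ is $v$. Then $t(x)=2$, so $S-v+x$ is optimal too. In its forest, $z$ has exactly the neighbors $v$ and $y$. By Claim~\ref{swap}, the tree $Z-x$ is just the edge $vy$, contradicting $n\ge3$.

So all vertices of $R-v$ have deficit $1/2$. At most $2(n+1)$ edges leave $Z$, and therefore the total deficit is at most $1+\frac12\lfloor2(n+1)/3\rfloor$. For $n\ge3$, this is at most $n-1$.
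\end{proof}

By Claim~\ref{charge}, the sum of all deficits is at most $|E(A)|$. Every $v\in S$ that is not deficient has $d_A(v)/2\ge4-t(v)$. Consequently,
\[
t(A)\ \ge\ \frac12\sum_{u\in A}\deg_H(u)\ =\ |E(A)|+\frac12\sum_{v\in S}d_A(v)\ \ge\ \sum_{v\in S}\bigl(4-t(v)\bigr).
\]
Hence $t(H)\ge4|S|$, and $H$ is not a counterexample. This proves Theorem~\ref{forest}.\qed

\section{The exact thresholds: Proofs of Theorem~\ref{main} and Corollary~\ref{paths}}\label{app:main}

In this section $c=k$, so an obstruction is a connected graph with $\fvs\ge k+1$. By Proposition~\ref{crit} and Lemma~\ref{longer}, we have to find the shortest tours that are obstructions or strong obstructions.

\subsection{Constructions}

\xhdr{Necklaces} Let $f=3a+b$ with $b\in\{0,1,2\}$, where $f\ge2$ and $f\ne3$. Take $a$ copies of $K_5$ and $b$ triangles, choose one vertex in each, and join the chosen vertices in a ring. A ring on two vertices is a double edge. This tour $N_f$ has length $11a+4b=\lceil11f/3\rceil$, and its disjoint cliques show that $\fvs\ge f$. Let $N_3=K_5$, of length $10$.

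The tour $N_{k+1}$ is an obstruction, which gives the negative part of~(a). In $N_{k+4}$, at every vertex some branch contains all cliques but one. So $N_{k+4}$ is a strong obstruction, of length $\lceil11(k+4)/3\rceil$.

\xhdr{Rings of cliques} Write $k+1=2a+3b$ with integers $a,b\ge0$. Take $a$ copies of $K_4$ and $b$ copies of $K_5$, each with two distinct vertices called its entry and exit. In each $K_4$, double the edge that avoids both. In each $K_5$, double the edge between them. Join each exit to the next entry cyclically. This is a tour of length $8a+12b=4(k+1)$. It has no cut vertex and has $\fvs\ge k+1$, so it is a strong obstruction.

Finally, $K_5$ and $K_5^\bullet$ are strong obstructions for $k=2$, and $J$ is one for $k=4$. This completes the negative part of~(b).

\subsection{Optimality}

\begin{lemma}\label{beads}
Let $H$ be a connected weighted graph of weight $\ell$ that is not itself a saturated light graph. Its beads are pairwise disjoint. Let $p$ be their number, let $H_0$ arise by deleting them, and put $f_0=\fvs(H_0)$ and $t_0=t(H_0)$. Then $H_0$ has no light subgraph, and
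\[
\fvs(H)=3p+f_0,\qquad \ell=11p+t_0,\qquad 4f_0\le t_0 .
\]
In particular, $\fvs(H)\le3\ell/11$.
\end{lemma}
\begin{proof}
A bead is the closed neighborhood of any of its vertices of weight two. So distinct beads could share only their hub, which would then have degree at least eight. Each bead requires three deletions. Deleting its hub and two more of its vertices leaves an isolated edge, which gives the formula for $\fvs(H)$. As $H$ is connected, all its light subgraphs are beads. Hence Theorem~\ref{forest} applies to $H_0$.
\end{proof}

For a saturated light graph, the pair $(\ell,\fvs)$ is $(3,1)$, $(10,3)$, $(11,3)$, or $(19,5)$.

\begin{proof}[Proof of the positive part of Theorem~\ref{main}(a)]
Let a quotient of $C_\ell$ have $\fvs\ge k+1>3\ell/11$. By Lemma~\ref{beads}, it is a saturated light graph. Since $k\ge1$, the list leaves only $(k,\ell)=(2,10)$.
\end{proof}

\begin{proof}[Proof of the positive part of Theorem~\ref{main}(b)]
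Let $(k,\ell)$ satisfy the conditions of~(b), and suppose that a quotient $H$ of $C_\ell$ is a strong obstruction. Then $\fvs(H)\ge k+1>\ell/4$. For a saturated light graph, this forces one of the three excluded pairs. So Lemma~\ref{beads} applies. It gives $p\ge1$, and it gives $\fvs(H)\le k+3$ because $\ell<\frac{11}{3}(k+4)$. As $11\le\ell<4(k+1)$ and $(k,\ell)\ne(2,11)$, we have $k\ge3$.

Consider any bead $L$ with hub $h$. It is a branch at $h$, but not an obstruction. So some other branch at $h$ is one, and
\[
3p+f_0-2\ \le\ k+1\ \le\ \fvs\bigl(H-(L-h)\bigr)\ \le\ 3(p-1)+\fvs(H_0+h)\ \le\ 3p+f_0-2 .
\]
Equality holds throughout. In particular $\fvs(H_0+h)=f_0+1$, so $h$ has two neighbors in $H_0$. Since this holds for every hub, $t_0\ge p$.

If $f_0\le2$, then $\ell=11p+t_0\ge12p\ge4(k+1)$, a contradiction.

If $f_0\ge3$, give one hub $h$ weight one in $H_0+h$. A light subgraph of this weighted graph would contain $h$, so it would be a saturated $K_3$ or $K_5^\bullet$. Together with $L$ it would form all of $H$, giving $f_0\le2$. There is thus no light subgraph, and Theorem~\ref{forest} yields $4(f_0+1)\le t_0+1$. Therefore
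\[
\ell\ \ge\ 11p+4f_0+3\ \ge\ \tfrac{11}{3}(3p+f_0+1)\ =\ \tfrac{11}{3}(k+4),
\]
again a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{paths}]
Weight a quotient of the $\ell$-vertex path by the sizes of the identified sets. It has weight $\ell$ and fewer than $\ell$ edges, so it is not saturated. Lemma~\ref{beads} gives $\fvs\le3\ell/11$.

Conversely, omit one ring edge from an Euler tour of $N_{k+1}$, or take the whole Euler tour if $k=2$. This is a walk with $\lceil11(k+1)/3\rceil$ vertex occurrences that traces an obstruction. It can be extended to any greater length along the same edges. Apply Proposition~\ref{crit}.
\end{proof}

\section{Selected subgraphs: Proofs of Theorems~\ref{conn} and~\ref{inter}}\label{app:conn}

By Proposition~\ref{crit} and Lemma~\ref{longer}, it again suffices to bound the lengths of the shortest obstructions and strong obstructions among tours.

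\subsection{Constructions}

\xhdr{Connected subgraphs} Let $N=\lceil\sqrt{12k}\,\rceil$, let $a$ be an integer nearest to $N/6$, and put $\lambda=N-3a$. Then $1\le a\le k$, and
\[
a\lambda=\frac{N^2-(N-6a)^2}{12}\ge k-\frac34 ,
\]
so $a\lambda\ge k$. Form a ring from $a+1$ arcs. One arc has $\lambda$ edges. The others have between $1$ and $\lambda$ edges each, and $k$ edges in total. Attach a triangle at each of the $a+1$ vertices where arcs meet. This tour has length $k+\lambda+3(a+1)=k+3+N$.

A connected feedback vertex set meets all triangles. It therefore contains all attachment vertices and all arcs but at most one, so it has at least $k+1$ vertices. This proves the negative part of Theorem~\ref{conn}.

\xhdr{Subgraphs with $c$ components} Let $a=\lceil\sqrt{c(k+1)/3}\,\rceil$ and $\lambda=\lceil(k+1)/a\rceil$. Take $a$ disjoint paths, with between $1$ and $\lambda$ vertices each and $k+1$ vertices in total, and $c$ further paths with $\lambda$ vertices each. Link the paths into a ring by $a+c$ new edges. Double each new edge, and complete it to a triangle with a new vertex. This tour has no cut vertex, and its length is
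\[
k+1+c\lambda+3(a+c)\ \le\ k+\sqrt{12c(k+1)}+4c+4\ \le\ k+\sqrt{12ck}+10c .
\]
A feedback vertex set meets all triangles. If it omits a vertex from each of $c+1$ paths, it thus has at least $c+1$ components. Otherwise it contains $a$ whole paths, and so at least $k+1$ vertices. Hence the tour is a strong obstruction, which proves the upper bound on $\Lambda$.

\subsection{The structure of a shortest obstruction}

Call a vertex of a tour a \emph{junction} if it has degree at least four. Among the tours that are obstructions, choose $M$ with minimum length $\ell$, and subject to this with the fewest junctions. Cycles and feedback vertex sets always refer to underlying simple graphs.

A tour without junctions has a cover of size one, so $M$ has a junction. The edges of $M$ split into \emph{threads}, which are walks between junctions whose inner vertices have degree two. A thread with equal ends is a \emph{loop}. Every loop has length at least three, since one of length two could be deleted. The junctions form a feedback vertex set, so their number $b$ exceeds $c$.

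Every nonempty proper subset $B$ of the junctions is left by a positive even number of threads. Call $B$ \emph{thin} if this number is two. The complement of a thin set is thin. Let $M_B$ consist of $B$ and the threads with both ends in $B$. If $B$ is thin, then $M_B$ is connected, since each of its components is left by at least two edges. Spanning trees and forests on junctions are made of threads, and their length is their number of edges in $M$.

\begin{lemma}\label{thin}
Let $B$ be thin. Then $M_B$ contains a cycle. If $T$ is a shortest spanning tree of $B$ in $M_B$, then the values $\min\{3,\text{length}\}$ of the threads of $M_B$ outside $T$ sum to at least three.
\end{lemma}
\begin{proof}
If the graph underlying $M_B$ were a tree, we could replace $M_B$ by the path in that tree between the two leaving threads. This would give a shorter tour, contained in $M$ and containing all its cycles, and hence a shorter obstruction.

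The multigraph $M_B$ has at least $2|B|-1$ threads, so at least $|B|$ of them lie outside $T$. This settles the case $|B|\ge3$. The claim is also clear if there is a loop, as there is for $|B|=1$. Otherwise, two junctions are joined by at least three threads, and $T$ is a shortest one. As there is a cycle, some thread outside $T$ has length at least two.
\end{proof}

Run Kruskal's algorithm on the junctions and threads until $c$ components remain. Let $\Phi$ be the resulting forest, $W$ its length, and $\lambda$ the length of its longest thread. The $W+c$ vertices of $M$ on $\Phi$ form a feedback vertex set with at most $c$ components. Hence
\begin{equation}\label{W}
W\ge k+1-c .
\end{equation}
For $1\le j\le\lambda$, partition the junctions into the components formed by the threads of length less than $j$. Let $q_j>c$ be the number of parts, and let $s_j$ be the number of thin parts. On each part, $\Phi$ restricts to a shortest spanning tree. Exactly $q_j-c$ threads of $\Phi$ have length at least $j$, so
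\begin{equation}\label{levels}
W=\sum_{j=1}^{\lambda}(q_j-c).
\end{equation}
A part that is not thin is left by at least four threads. Therefore
\begin{equation}\label{cross}
\text{at least $2q_j-s_j$ threads of length at least $j$ join distinct parts.}
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{inter}]
Let $n_j$ count the threads outside $\Phi$ of length at least $j$. Put $e=\ell-W=\sum_jn_j$, $s=\max_js_j$, and $\mu=\max\{\lambda-3,0\}$.

By~\eqref{cross}, $n_j\ge q_j-s_j+c\ge c$ for $j\le\lambda$. Applying Lemma~\ref{thin} to the thin parts of one partition gives $n_1+n_2+n_3\ge3s$. Hence $e\ge3s+c\mu$, and so $s\mu\le e^2/(12c)$. There are at least $2b$ threads, so $n_1\ge b\ge q_j$ for all $j$. By~\eqref{levels},
\[
W\ \le\ 3n_1+\sum_{j=4}^{\lambda}(n_j+s)\ \le\ 3e+\frac{e^2}{12c}\ \le\ \frac{(e+18c)^2}{12c}.
\]
Using~\eqref{W} and $\sqrt{k-c}\ge\sqrt k-\sqrt c$, we obtain
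\[
\ell=W+e\ \ge\ W+\sqrt{12cW}-18c\ \ge\ k+\sqrt{12ck}-23c .
\]
For both pooling orders $\Lambda\ge\ell-1$, which proves the bound.
\end{proof}

\subsection{The exact bound for connected subgraphs}

From now on $c=1$. The first step is to replace larger thin sets by triangles.

\begin{lemma}\label{single}
Every inclusion-minimal thin set consists of one junction.
\end{lemma}
\begin{proof}
Suppose that $B$ is a minimal thin set with $|B|\ge2$. Let $M_B$ have $m$ edges, and let $T$ be a shortest spanning tree of $B$, of length $w$. Lemma~\ref{thin} gives $m\ge w+3$.

By minimality of $B$, every partition of $B$ into $q\ge2$ parts is crossed by at least $(4q-2)/2=2(q-1)+1$ threads. Summing over lengths as in~\eqref{levels} shows that the threads of $M_B$ other than loops have total length at least $2w+1$.

For each $x\in B$, there is a connected feedback vertex set $S_x$ of $M_B$ that contains $x$ and has at most $\lfloor(m-3)/2\rfloor+1$ vertices. If $M_B$ has a loop, then $m\ge2w+4$, and we take all vertices on $T$. Otherwise, remove from $T$ a leaf other than $x$, together with its thread. At most $w$ vertices remain, and they include all junctions of $B$ but one. As there is no loop, they meet every cycle.

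Let the two leaving threads end at $x,y\in B$, where possibly $x=y$. Replace $M_B$ by a path of length $m-3$ from $x'$ to $y'$, attach these two threads to its ends, and attach a triangle at a middle vertex $z$ of the path. The new tour has the same length and fewer junctions, so it has a $(k,1)$-cover $S'$.

Let $R$ be the part of $S'$ outside the new path and triangle. It is nonempty, by Lemma~\ref{thin} applied to the complement of $B$. Since $S'$ is connected and meets the triangle, it contains $z$. If $S'$ contains the whole new path, let $S$ consist of $R$ and the vertices on $T$. Otherwise $R$ is connected, and $S'$ joins $z$ to $R$ through one end of the path, say $x'$. In that case, let $S=R\cup S_x$.

In both cases, $S$ is connected in $M$ and $|S|\le|S'|$. It meets all cycles inside $M_B$, and all cycles disjoint from $M_B$. Any other cycle uses both leaving threads and so contains $x$. Thus $S$ is a $(k,1)$-cover of $M$, a contradiction.
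\end{proof}

\begin{proof}[Proof of the positive part of Theorem~\ref{conn}]
We must show that $\ell\ge k+3+\sqrt{12k}$. Let $s$ now be the number of thin singletons. Each of them carries a loop. By Lemma~\ref{single}, every thin set contains one, so $s_j\le\min\{s,q_j\}$. Moreover $s\ne1$, since complements of thin sets are thin. By~\eqref{levels} and~\eqref{cross},
\begin{equation}\label{final}
\ell\ \ge\ \ell_0+(W+\lambda)+\max\{0,\ W+\lambda-\lambda s\},
\end{equation}
where $\ell_0\ge3s$ is the total length of the loops. Recall that $W\ge k$.

Suppose $\lambda\ge3$. Then $3s+\max\{0,W+\lambda-\lambda s\}\ge3(W+\lambda)/\lambda$, and so
\[
\ell\ \ge\ W+3+\lambda+\frac{3W}{\lambda}\ \ge\ k+3+\sqrt{12k}.
\]

Suppose $\lambda\le2$. Since $k+3\ge\sqrt{12k}$, it suffices to prove $\ell\ge2k+6$. If $s\ge2$, then~\eqref{final} gives $\ell\ge2W+2\lambda+(3-\lambda)s\ge2W+6$. So let $s=0$, in which case $\ell\ge\ell_0+2W+2\lambda$. If two leaves of the tree $\Phi$ carry loops, then $\ell_0\ge6$ and we are done. Otherwise, removing a leaf without a loop, together with its thread, leaves a connected feedback vertex set with at most $W$ vertices. Hence $W\ge k+1$.

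It follows that $\ell\ge2k+6$, unless $\lambda=1$, $W=k+1$, and $\ell\le2k+5$. In that case there are $k+2$ junctions, and $\Phi$ joins them by single edges. The degree sum leaves room for at most one further vertex $z$. Let $x$ be a neighbor of $z$, or any junction if there is no $z$. Take a subtree of $\Phi$ with $k$ vertices that contains $x$. Outside it lie two junctions and possibly $z$, which is adjacent to at most one of them. These vertices induce a forest, so the subtree is a $(k,1)$-cover of $M$. This contradiction completes the proof.
\end{proof}

\end{document}
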